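# Short proofs and corrections for three translations between adaptive logics, assumption-based argumentation and ASPIC⁺

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heyninck and Straßer translated adaptive logics into assumption-based argumentation (ABA), ASPIC⁺ without priorities into ABA, and ABA into adaptive logics. We give short proofs of the three adequacy theorems. The first and third follow from one lemma about minimally abnormal models. The second follows from the fact that the "not attacked by" operators on arguments and on assumptions are the two composites of one pair of maps.

Read literally, the original statements have counterexamples, and we prove them in the following form. The first holds as stated, except that normal selections requires consistent premises. The second, for preferred and stable semantics, holds for a slightly amended translation. It holds for the original translation if there are no undercuts and no plausible premise is the consequent of a rule. The third concerns naive semantics, and also preferred and stable semantics when all naive sets are stable. It holds for an amended core logic, and for the original one if contraries come in disjoint pairs. Its reliability clause requires conflict-free premises.

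## 1 Introduction

Defeasible reasoning can be formalised by selecting the most normal models of the premises, by selecting acceptable sets of assumptions, or by selecting acceptable sets of arguments. Adaptive logics (ALs) [1], assumption-based argumentation (ABA) [2] and ASPIC⁺ [13] are representatives of these three methods. A translation between two of them lets us carry results from one to the other, and a short adequacy proof shows which features of the systems make this possible.

Heyninck and Straßer [9] give three such translations, each with its own main theorem. The one from ASPIC⁺ to ABA addresses a question of Modgil and Prakken [12]. In this paper we prove all three theorems, using none of the lemmas of [9]. Each statement needs a qualification, and we show by examples that the qualifications cannot simply be dropped.

For the two translations involving ALs, the proofs in [9] work with minimal choice sets over minimal disjunctions of abnormalities, once for each direction. We observe instead that a naive set is the set of assumptions true in a minimally abnormal model. The three adaptive strategies can then be read off from their semantic definitions, in both directions at once. The background to this is well known. Extensions of classical frameworks are related to maximal consistent subsets in [2, 8], maximal consistent subsets to preferential models in [11], and default assumptions to ALs in [15]. Lemma 1 below is due to Bondarenko et al. [2], and we include its proof.

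For ASPIC⁺, the proof in [9] closes sets of arguments under recombination and transfers conflict-freeness and defence in each direction, distinguishing the forms of attack. Related correspondences between arguments and their defeasible ingredients are due to Dung, Mancarella and Toni [6] for flat ABA, and to Lehtonen, Wallner and Järvisalo [10] for ASPIC⁺; see also [3, 7]. We replace the transfer arguments by four identities, each an instance of the associativity of composition. No closure construction, case distinction over attacks, or existence theorem for extensions is needed.

Two ingredients of that proof are borrowed. Defence is the square of the "not attacked by" operator [5, Lemma 45], and the composites $fg$ and $gf$ have corresponding fixed points (the rolling rule, see [4]). The four identities also have the form of Williams's shift equivalence [16]. We know of no earlier use of them to transfer preferred extensions.

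Sections 2–4 fix the three formalisms. The translations are treated as follows.

| Translation | Statement in [9] | Here |
|---|---|---|
| ALs to ABA | Theorem 6 | §5, Theorem 2 |
| ASPIC⁺ to ABA | Theorem 7, Corollary 1 | §6, Theorem 3 |
| ABA to ALs | Theorems 8 and 9 | §7, Theorem 4 |

## 2 Adaptive Logics

An AL is given by a core logic $\mathbf L$ over a language $\mathcal L$, a non-empty set $\Omega\subseteq\mathcal L$ of *abnormalities*, and a strategy. The core logic is a compact Tarski logic with classical negation $\neg$ and disjunction $\vee$. We fix a sound and complete semantics for it in which these connectives behave classically. Its maximal consistent sets provide one.

For a model $M$, let $\mathrm{ab}(M)=\{B\in\Omega\mid M\models B\}$. A model $M$ of $\Gamma$ is *minimally abnormal* if no model $M'$ of $\Gamma$ has $\mathrm{ab}(M')\subsetneq\mathrm{ab}(M)$. It is *reliable* if each member of $\mathrm{ab}(M)$ holds in some minimally abnormal model of $\Gamma$.

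**Definition 1.** The strategies of normal selections, minimal abnormality and reliability give the following relations.

- $\Gamma\Vdash_{\sf ns}A$ iff, for some minimally abnormal model $M$ of $\Gamma$, $A$ holds in all models $M'$ of $\Gamma$ with $\mathrm{ab}(M')=\mathrm{ab}(M)$.
- $\Gamma\Vdash_{\sf ma}A$ iff $A$ holds in all minimally abnormal models of $\Gamma$.
- $\Gamma\Vdash_{\sf r}A$ iff $A$ holds in all reliable models of $\Gamma$.

We write $\Gamma\vdash_{\sf str}A$ for final derivability in the dynamic proof theory of the strategy $\sf str$. It enters only through the standard completeness theorem.

**Theorem 1** ([1, 14]). *Let ${\sf str}\in\{{\sf ns},{\sf ma},{\sf r}\}$, and let $\Gamma$ be $\mathbf L$-consistent if ${\sf str}={\sf ns}$. Then $\Gamma\vdash_{\sf str}A$ iff $\Gamma\Vdash_{\sf str}A$.*

The proofs in [9] start from a characterisation of $\vdash_{\sf str}$ by choice sets instead. Remark 1 shows that nothing depends on which starting point is used.

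## 3 Assumption-Based Argumentation

A *framework* $\mathbf{ABF}$ consists of a language $\mathcal L$, a set $\mathcal R$ of rules $A_1,\dots,A_k\to B$ with $k\ge0$, premises $\Gamma\subseteq\mathcal L$, assumptions $Ab\subseteq\mathcal L$, and a contrary $\overline A\in\mathcal L$ for each $A\in Ab$.

For $\Delta\subseteq Ab$, let $\mathrm{Cn}(\Delta)$ be the least superset of $\Gamma\cup\Delta$ closed under $\mathcal R$. The set $\Delta$ *attacks* an assumption $A$ if $\overline A\in\mathrm{Cn}(\Delta)$. It attacks a set if it attacks one of its members.

**Definition 2.** A set $\Delta\subseteq Ab$ is

- *closed* if $\mathrm{Cn}(\Delta)\cap Ab=\Delta$;
- *conflict-free* if there is no $A\in Ab$ with $A,\overline A\in\mathrm{Cn}(\Delta)$;
- *naive* if it is closed and maximal among conflict-free sets;
- *admissible* if it is closed, conflict-free, and attacks each closed set that attacks it;
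- *preferred* if it is maximal among admissible sets;
- *stable* if it is closed, conflict-free, and attacks each assumption outside it.

Adding a derivable assumption to $\Delta$ does not change $\mathrm{Cn}(\Delta)$, so maximal conflict-free sets are automatically closed. Since deductions are finite, Zorn's lemma extends every conflict-free set to a naive one.

**Definition 3.** Let ${\sf sem}\in\{{\sf niv},{\sf prf},{\sf stb}\}$, and let ${\sf sem}(\mathbf{ABF})$ be the family of naive, preferred or stable sets, respectively.

- $\mathbf{ABF}\vdash^\cup_{\sf sem}A$ iff $A\in\mathrm{Cn}(\Delta)$ for some $\Delta\in{\sf sem}(\mathbf{ABF})$.
- $\mathbf{ABF}\vdash^\cap_{\sf sem}A$ iff $A\in\mathrm{Cn}(\Delta)$ for all $\Delta\in{\sf sem}(\mathbf{ABF})$.
- $\mathbf{ABF}\vdash^\Cap_{\sf sem}A$ iff $A\in\mathrm{Cn}(\bigcap{\sf sem}(\mathbf{ABF}))$, where the empty intersection is $Ab$.

As in [9], we name the following condition.

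**(EX)** Every naive set attacks all assumptions outside it, and is thus stable.

## 4 ASPIC⁺

A *theory* $\mathbf{AT}$ without priorities consists of:

- a language $\mathcal L$, with a set $\overline A\subseteq\mathcal L$ of contraries for each formula $A$;
- a set $\mathcal S$ of strict rules;
- a set $\mathcal D$ of defeasible rules $r:A_1,\dots,A_k\Rightarrow B$, each with a name $N(r)\in\mathcal L$;
- disjoint sets $\mathcal K_n$ of axioms and $\mathcal K_a$ of plausible premises.

Each $A\in\mathcal K_n\cup\mathcal K_a$ gives an *argument* $\langle A\rangle$ with conclusion $A$. Applying a rule to arguments for its antecedents gives an argument for its consequent. We write $\mathrm{Def}(a)\subseteq\mathcal K_a\cup\mathcal D$ for the set of plausible premises and defeasible rules used in $a$.

**Definition 4.** Put $\mathrm{att}(A)=\overline A$ for $A\in\mathcal K_a$. For $r\in\mathcal D$ with consequent $B$, put $\mathrm{att}(r)=\overline B\cup\overline{N(r)}$. An argument $a$ *attacks* $b$ if the conclusion of $a$ lies in $\mathrm{att}(x)$ for some $x\in\mathrm{Def}(b)$.

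The sets $\overline A$, $\overline B$ and $\overline{N(r)}$ account for undermining, rebutting and undercutting. We read the undercut clause of [9] in the standard way [13], as an attack on the name of a rule.

A set of arguments is *conflict-free* if it attacks none of its members. A conflict-free set is *admissible* if it attacks every attacker of its members, and *stable* if it attacks every argument outside it. Maximal admissible sets are *preferred*.

**Definition 5.** Let ${\sf sem}\in\{{\sf prf},{\sf stb}\}$, and let ${\sf sem}(\mathbf{AT})$ be the corresponding family of sets of arguments.

- $\mathbf{AT}\vdash^\cup_{\sf sem}A$ iff some set in ${\sf sem}(\mathbf{AT})$ contains an argument for $A$.
- $\mathbf{AT}\vdash^\cap_{\sf sem}A$ iff each set in ${\sf sem}(\mathbf{AT})$ contains an argument for $A$.
- $\mathbf{AT}\vdash^\Cap_{\sf sem}A$ iff some argument for $A$ belongs to every set in ${\sf sem}(\mathbf{AT})$.

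## 5 Translating Adaptive Logic to Assumption-Based Argumentation

The translation of [9] assumes, of each abnormality, that it is false.

**Definition 6.** The framework $\mathbf{ABF}^\Omega_{\mathbf L}(\Gamma)$ has premises $\Gamma$, assumptions $\{\neg B\mid B\in\Omega\}$, and contraries $\overline{\neg B}=B$. Its rules axiomatise $\mathbf L$, so that $\mathrm{Cn}(\Delta)=\{A\mid\Gamma\cup\Delta\vdash_{\mathbf L}A\}$.

**Theorem 2.** *Let $\Gamma\cup\{A\}\subseteq\mathcal L$ and ${\sf sem}\in\{{\sf niv},{\sf prf},{\sf stb}\}$. Then:*

1. *$\mathbf{ABF}^\Omega_{\mathbf L}(\Gamma)\vdash^\cup_{\sf sem}A$ iff $\Gamma\vdash_{\sf ns}A$, provided $\Gamma$ is $\mathbf L$-consistent;*
2. *$\mathbf{ABF}^\Omega_{\mathbf L}(\Gamma)\vdash^\cap_{\sf sem}A$ iff $\Gamma\vdash_{\sf ma}A$;*
3. *$\mathbf{ABF}^\Omega_{\mathbf L}(\Gamma)\vdash^\Cap_{\sf sem}A$ iff $\Gamma\vdash_{\sf r}A$.*

*With $\Vdash$ in place of $\vdash$ on the right, all three items hold for every $\Gamma$.*

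The proviso in item 1 is needed. If $\Gamma$ is inconsistent, every formula is finally derivable, but no set of assumptions is conflict-free.

We use two lemmas, stated generally enough to serve again in Section 7.

**Lemma 1** ([2]). *Under (EX), the naive, preferred and stable sets coincide.*

*Proof.* A stable set $\Delta$ attacks every set not included in it. Hence no proper superset of $\Delta$ is conflict-free. Also, $\Delta$ attacks all its attackers, since none of them is a subset of $\Delta$. So stable sets are naive and preferred. Naive sets are stable by (EX). Finally, a preferred set is included in a naive set, which is stable and hence admissible, so the two are equal. ∎

For the second lemma, consider a framework $\mathbf{ABF}$ over $\mathcal L$ and a premise set $\Gamma'$ of an AL whose language includes $\mathcal L$. Suppose that $A\mapsto A^*$ is a bijection from $Ab$ onto the abnormalities, and that each model verifies exactly one of $A$ and $A^*$. Call $\Delta\subseteq Ab$ *faithful* if $\mathrm{Cn}(\Delta)$ is the set of formulas of $\mathcal L$ true in all models of $\Gamma'\cup\Delta$.

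**Lemma 2.** *Suppose that, for all $\Delta\subseteq Ab$,*

$$\Delta\text{ is conflict-free}\quad\text{iff}\quad\Gamma'\cup\Delta\text{ has a model}.\tag{C}$$

*If all naive sets are faithful, then on $\mathcal L$ the $\vdash^\cup_{\sf niv}$- and $\vdash^\cap_{\sf niv}$-consequences of $\mathbf{ABF}$ are the $\Vdash_{\sf ns}$- and $\Vdash_{\sf ma}$-consequences of $\Gamma'$, respectively. If the intersection of the naive sets is faithful, the same holds for $\vdash^\Cap_{\sf niv}$ and $\Vdash_{\sf r}$.*

*Proof.* For a model $M$ of $\Gamma'$, let $\Delta_M$ be the set of assumptions true in $M$. By (C), the conflict-free sets are the subsets of the sets $\Delta_M$. So the naive sets are the maximal $\Delta_M$, that is, those with $M$ minimally abnormal.

For such an $M$, maximality shows that a model $M'$ of $\Gamma'$ verifies $\Delta_M$ iff $\mathrm{ab}(M')=\mathrm{ab}(M)$. Quantifying over $M$ existentially or universally gives the first claim.

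A model of $\Gamma'$ verifies the intersection of the naive sets iff each assumption false in it is false in some minimally abnormal model. This says that the model is reliable, and gives the second claim. ∎

*Proof of Theorem 2.* Take $\Gamma'=\Gamma$ and $(\neg B)^*=B$. Every $\Delta$ is faithful, by the soundness and completeness of $\mathbf L$. If $\Gamma\cup\Delta$ has a model, then $\mathrm{Cn}(\Delta)$ contains no pair $\neg B,B$. Otherwise it contains all such pairs. Thus (C) holds.

If $\Delta$ is naive and omits the assumption $\neg B$, then by (C) no model of $\Gamma\cup\Delta$ verifies $\neg B$, so $B\in\mathrm{Cn}(\Delta)$. Thus (EX) holds. Lemmas 1 and 2 give the statement for $\Vdash$, and Theorem 1 converts it to $\vdash$. ∎

**Remark 1.** Theorem 1 can be avoided by starting where [9] does. Let $\Gamma$ be consistent. Let $\Sigma$ be the family of minimal non-empty finite $\Theta\subseteq\Omega$ with $\Gamma\vdash_{\mathbf L}\bigvee\Theta$, and let $\Phi$ be the family of minimal sets meeting every member of $\Sigma$. Write $X^\neg=\{\neg B\mid B\in X\}$. In view of compactness, the characterisations quoted in [9, Theorems 1–3] say:

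- $\Gamma\vdash_{\sf ns}A$ (respectively $\Gamma\vdash_{\sf ma}A$) iff $A\in\mathrm{Cn}((\Omega\setminus\phi)^\neg)$ for some (respectively all) $\phi\in\Phi$;
- $\Gamma\vdash_{\sf r}A$ iff $A\in\mathrm{Cn}((\Omega\setminus\bigcup\Sigma)^\neg)$.

Now $X^\neg$ is conflict-free iff $X$ includes no member of $\Sigma$, so the naive sets are exactly the sets $(\Omega\setminus\phi)^\neg$ with $\phi\in\Phi$. It remains to see that $\bigcup\Phi=\bigcup\Sigma$. An element of $\phi$ outside $\bigcup\Sigma$ could be deleted from $\phi$. Conversely, if $B\in\Theta\in\Sigma$, then $(\Theta\setminus\{B\})^\neg$ extends to a naive set, and that set omits $\neg B$.

## 6 Translating ASPIC⁺ to Assumption-Based Argumentation

The idea, taken from [9], is to make the use of a defeasible rule conditional on a new assumption. We treat plausible premises in the same way, which is the usual device for preventing assumptions from being derived.

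**Definition 7.** For each $x\in\mathcal K_a\cup\mathcal D$, add to $\mathcal L$ a new assumption $n(x)$ and a new contrary $\overline{n(x)}$. The framework $\mathbf{ABF}(\mathbf{AT})$ has these assumptions, the premises $\mathcal K_n$, the rules in $\mathcal S$, and the rules

- $n(A)\to A$ for $A\in\mathcal K_a$;
- $n(r),A_1,\dots,A_k\to B$ for $r:A_1,\dots,A_k\Rightarrow B$ in $\mathcal D$;
- $C\to\overline{n(x)}$ for $x\in\mathcal K_a\cup\mathcal D$ and $C\in\mathrm{att}(x)$.

The *original translation* [9, Definition 24] differs in two ways. Each $A\in\mathcal K_a$ is itself an assumption and keeps its contrary, so that $n(A)=A$. Moreover, there are no rules leading from the contraries of $N(r)$ to $\overline{n(r)}$. Where a formula has several contraries, [9] represents them by one new sentence, derivable from each of them.

For either translation and $\Delta\subseteq Ab$, put

$$\mathrm{Arg}_\Delta=\{a\mid n(x)\in\Delta\text{ for all }x\in\mathrm{Def}(a)\}.$$

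**Theorem 3.** *Let $\mathbf{AT}$ be any theory, let $\mathbf{ABF}=\mathbf{ABF}(\mathbf{AT})$, and let ${\sf sem}\in\{{\sf prf},{\sf stb}\}$. Then $\Delta\mapsto\mathrm{Arg}_\Delta$ is a bijection from ${\sf sem}(\mathbf{ABF})$ onto ${\sf sem}(\mathbf{AT})$. For $A\in\mathcal L$ and $\star\in\{\cup,\cap,\Cap\}$,*

$$\mathbf{ABF}\vdash^\star_{\sf sem}A\quad\text{iff}\quad\mathbf{AT}\vdash^\star_{\sf sem}A.$$

*The same holds for the original translation, provided that (a) no plausible premise is the consequent of a rule, and (b) no argument concludes a contrary of the name of a defeasible rule.*

We prove both versions together. The first lemma is the only place where the rules are inspected.

**Lemma 3.** *For every $\Delta\subseteq Ab$:*

1. *$\Delta$ is closed;*
2. *$\mathrm{Cn}(\Delta)\cap\mathcal L$ is the set of conclusions of $\mathrm{Arg}_\Delta$;*
3. *$\Delta$ attacks $n(x)$ iff some member of $\mathrm{Arg}_\Delta$ has its conclusion in $\mathrm{att}(x)$.*

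*Proof.* No assumption is an axiom or the consequent of a rule; in the original translation this uses (a). This gives item 1.

Hence a rule with antecedent $n(x)$ can be applied only if $n(x)\in\Delta$. So both sets in item 2 are the least set that contains $\mathcal K_n$ and the plausible premises $A$ with $n(A)\in\Delta$, and is closed under $\mathcal S$ and the defeasible rules $r$ with $n(r)\in\Delta$.

By construction, the contrary of $n(x)$ is derivable iff some member of $\mathrm{att}(x)$ is. In the original translation this uses (b) and item 2. So item 3 follows from item 2. ∎

Let $U(\mathcal B)$ be the set of arguments not attacked by the set $\mathcal B$ of arguments. Let $V(\Delta)$ be the set of assumptions not attacked by $\Delta$. We write composition as juxtaposition.

**Lemma 4.** *Let $X$ be a set of arguments and $W=U$, or a set of assumptions and $W=V$. Then $X$ is stable iff $X=WX$, and admissible iff $X\subseteq WX$ and $X\subseteq W^2X$.*

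*Proof.* By Lemma 3.1, closure can be ignored, and in both settings conflict-freeness means $X\subseteq WX$. Stability adds $WX\subseteq X$. The set $X$ attacks all its attackers iff no attacker lies within $WX$. Since attacks persist when the attacking set grows, this says that $WX$ does not attack $X$, that is, $X\subseteq W^2X$. ∎

These descriptions make sense for an operator $W$ on any partially ordered set. Call $x$ *stable* if $x=Wx$, *admissible* if $x\le Wx$ and $x\le W^2x$, and *preferred* if it is maximal admissible.

**Lemma 5.** *Let $P,Q$ be partially ordered sets, let $f:P\to Q$ preserve order, and let $g:Q\to P$ reverse order. Equip $P$ with $V=gf$ and $Q$ with $U=fg$. Then $f$ restricts to a bijection between the stable elements of $P$ and $Q$, and to a bijection between their preferred elements.*

*Proof.* The map $h=gfg:Q\to P$ preserves order, and associativity gives

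$$fV=Uf,\qquad hU=Vh,\qquad hf=V^2,\qquad fh=U^2.$$

By the first two identities, $f$ and $h$ preserve stability and admissibility. By the last two, admissible $x\in P$ and $y\in Q$ satisfy $x\le hfx$ and $y\le fhy$. These are equalities for stable elements. They are also equalities for preferred elements, since $hfx$ and $fhy$ are admissible.

It remains to check that $f$ and $h$ preserve preferred elements. Let $x$ be preferred and let $y\ge fx$ be admissible. Then $x=hfx\le hy$, so $x=hy$ by maximality. Hence $y\le fhy=fx$, and $fx$ is preferred. Interchanging $f$ and $h$ gives the same for $h$. ∎

*Proof of Theorem 3.* On the power sets of assumptions and of arguments, define

$$f(\Delta)=\mathrm{Arg}_\Delta,\qquad g(\mathcal B)=\{n(x)\mid\text{no member of }\mathcal B\text{ has its conclusion in }\mathrm{att}(x)\}.$$

Then $f$ preserves inclusion and $g$ reverses it. We have $fg=U$ by Definition 4, and $gf=V$ by Lemma 3.3. Lemmas 4 and 5 give the bijection.

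The equivalences for $\cup$ and $\cap$ now follow from Lemma 3.2. So does the one for $\Cap$, because $f$ commutes with arbitrary intersections, including the empty one. ∎

Provisos (a) and (b) are absent from [9], but neither can be dropped for the original translation. In the two examples, all contraries not mentioned are underivable.

**Example 1.** Let $\mathcal K_a=\{p,q\}$, $\mathcal K_n=\{s\}$, $\mathcal S=\{p\to q\}$ and $\mathcal D=\emptyset$, with $s$ the contrary of $q$. The only attack is that of $\langle s\rangle$ on $\langle q\rangle$. So $\langle p\rangle$ belongs to the unique preferred and stable set of arguments. In the original translation, any set containing $p$ derives both $q$ and $s$. Hence no conflict-free set derives $p$.

**Example 2.** Let $\mathcal K_n=\{s\}$, $\mathcal K_a=\mathcal S=\emptyset$, and let $r:{}\Rightarrow p$ be the only defeasible rule, with $s$ the contrary of $N(r)$. The only argument for $p$ is undercut by the unattacked argument $\langle s\rangle$. In the original translation, $\{n(r)\}$ is stable and preferred, and it derives $p$.

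## 7 Translating Assumption-Based Argumentation to Adaptive Logic

Fix a framework $\mathbf{ABF}$. Following [9], we regard the formulas of $\mathcal L$ as atoms, add new connectives ${\sim}$ and $\vee$, and turn rules into premises:

$$\Gamma'=\Gamma\cup\{{\sim}A_1\vee\dots\vee{\sim}A_k\vee B\mid A_1,\dots,A_k\to B\in\mathcal R\}.$$

The abnormalities are the formulas $A^*={\sim}A$ with $A\in Ab$.

The core logic $\mathbf L^3$ of [9] uses valuations $v:\mathcal L\to\{0,\frac12,1\}$ with $v(\overline A)=1-v(A)$ wherever the contrary is defined, that is, for $A\in Ab$. Only $1$ is designated, and $\vee$ takes the maximum. The formula ${\sim}A$ has value $0$ if $A$ has value $1$, and value $1$ otherwise. Both connectives are thus classical with respect to truth, and we may identify a valuation with its *truth set* $\{A\in\mathcal L\mid v(A)=1\}$.

A truth set never contains both an assumption and its contrary. We keep only this requirement.

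**Definition 8.** The models of $\mathbf L^2$ are all sets $T\subseteq\mathcal L$ that contain no assumption together with its contrary, with ${\sim}$ and $\vee$ read classically. We say that the contraries are *paired* if any two of the sets $\{A,\overline A\}$, for $A\in Ab$, are equal or disjoint.

The logic $\mathbf L^2$ is classical propositional logic with the axioms ${\sim}A\vee{\sim}\overline A$, so it is a legitimate core logic.

**Theorem 4.** *Let $A\in\mathcal L$. Let ${\sf sem}={\sf niv}$ or, if (EX) holds, ${\sf sem}\in\{{\sf niv},{\sf prf},{\sf stb}\}$. With core logic $\mathbf L^2$:*

1. *$\mathbf{ABF}\vdash^\cup_{\sf sem}A$ iff $\Gamma'\Vdash_{\sf ns}A$;*
2. *$\mathbf{ABF}\vdash^\cap_{\sf sem}A$ iff $\Gamma'\Vdash_{\sf ma}A$;*
3. *$\mathbf{ABF}\vdash^\Cap_{\sf sem}A$ iff $\Gamma'\Vdash_{\sf r}A$, provided $\emptyset$ is conflict-free.*

*The same holds with core logic $\mathbf L^3$ if the contraries are paired. Under (EX), items 1 and 2 hold for $\mathbf L^3$ without pairing.*

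*Proof.* The $\mathbf L^2$-models of $\Gamma'\cup\Delta$ are the $\mathbf L^2$-models that include $\Gamma\cup\Delta$ and are closed under $\mathcal R$. They all include $\mathrm{Cn}(\Delta)$, which is itself one of them iff $\Delta$ is conflict-free. So (C) holds, and every conflict-free set is faithful. If $\emptyset$ is conflict-free, there is a naive set, so the intersection of the naive sets is conflict-free too. Now apply Lemmas 1 and 2.

Suppose the contraries are paired. Given an $\mathbf L^2$-model $T$, assign $1$ to its members, $0$ to their partners in the pairs, and $\frac12$ to all other formulas. This is an $\mathbf L^3$-valuation with truth set $T$, so the two logics coincide.

Finally, assume (EX) and let $\Delta$ be naive. Then $\mathrm{Cn}(\Delta)$ contains exactly one of $B,\overline B$ for each $B\in Ab$, so its indicator function is an $\mathbf L^3$-valuation. Hence $\mathrm{Cn}(\Delta)$ is also the least $\mathbf L^3$-model of $\Gamma'\cup\Delta$, and $\Delta$ is faithful. Condition (C) persists because every conflict-free set extends to a naive one. Lemmas 1 and 2 give items 1 and 2. ∎

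The following examples show that the conditions added to [9, Theorems 8 and 9] cannot be dropped.

**Example 3.** Let $Ab=\{p,q\}$, $\overline p=\overline q=s$, $\Gamma=\emptyset$ and $\mathcal R=\{q\to s\}$. The only naive set is $\{p\}$. In an $\mathbf L^3$-model of $\Gamma'$, $v(p)=1$ would force $v(s)=0$, then $v(q)=1$, and then $v(s)=1$. So $p$ holds in no model, although models exist. All three items fail for $\mathbf L^3$ and naive semantics.

**Example 4.** Let $Ab=\{p,q,c,d\}$ with $\overline p=q$, $\overline q=s$, $\overline c=d$ and $\overline d=c$. Let $\Gamma=\emptyset$ and $\mathcal R=\{q\to s,\ c\to s,\ d\to s\}$. The naive sets $\{p,c\}$ and $\{p,d\}$ are stable, and their intersection $\{p\}$ does not derive $s$. The reliable $\mathbf L^3$-models verify $p$, and $v(s)=v(p)$ for every valuation. So item 3 fails for $\mathbf L^3$ even under (EX).

**Example 5.** Let $Ab=\{p\}$, $\Gamma=\{p,\overline p\}$ and $\mathcal R=\emptyset$. Then $\Gamma'$ has no model in either logic, so $\Gamma'\Vdash_{\sf r}A$ for every $A$. But $\mathrm{Cn}(Ab)=\Gamma$, so item 3 fails for any $A\notin\Gamma$.

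## 8 Conclusion

With the qualifications stated above, the three adequacy theorems of [9] rest on two observations. Naive sets are the sets of assumptions true in minimally abnormal models, and this handles both directions between ALs and ABA. Attack in ASPIC⁺ passes through the defeasible elements of an argument, so its "not attacked by" operator and that of the translated framework are $fg$ and $gf$ for the same two maps.

The second observation also marks the limit of the method. With priorities, whether an attack succeeds can depend on the attacking argument as a whole, and not only on its conclusion. We make no claim for that setting.
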